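# Randomized and Team Online Learning: Optimal Mistake Bounds from Finitely Many Random Choices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which numbers can be optimal expected mistake bounds in online learning, and how much randomness is needed to attain them. We prove that for every $r$ there is an $N$ such that any learner with at most $r$ expected mistakes can be replaced, with the same bound, by one uniform choice among $N$ deterministic learners. The number $N$ does not depend on the concept class, the number of labels or the number of rounds.

The proof rests on the order structure of the optimal bounds. We show that they are exactly the numbers $1/p-1$, where $p$ belongs to Ambainis's probability hierarchy for Popperian finite learning. Hence they are rational, even for infinite classes, and form a well-ordered set of type $\epsilon_0$.

The necessary $N$ grows at least at the rate of the function $F_{\epsilon_0}$, already for finite binary classes of VC dimension 1. The existence of $N$, stated for finite classes, cannot be proved in Peano arithmetic.

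## 1 Introduction

In online learning, a learner receives instances one at a time, predicts the label of each, and is then told the correct label. In the mistake-bound model, the labels come from an unknown member of a known class $H$. The learner tries to keep its total number of mistakes small.

Deterministic learning in this model is well understood. Littlestone [10] proved that the optimal bound is the largest depth of a complete binary tree shattered by $H$. Daniely, Sabato, Ben-David and Shalev-Shwartz [6] extended this to more than two labels.

Randomization can save up to one half of the mistakes. For two labels, Filmus, Hanneke, Mehalel and Moran [8] identified the optimal expected bound as the *randomized Littlestone dimension*, which is half the supremum of the average depths of shattered trees. This leaves two basic questions.

- Which numbers occur as optimal bounds? The supremum need not be attained, so it is not even clear that it is rational.
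- How much randomness does an optimal learner need? The learner of [8] makes a new random choice in each round, and no bound is given on the precision of its probabilities.

The second question is a standard one for online algorithms. Reingold, Westbrook and Sleator [11] called an algorithm *barely random* if it uses a bounded number of random bits on inputs of any length. Such an algorithm is a team of deterministic algorithms, one of which is picked at the start. Cosson and Massoulié [5] obtained a general reduction for metrical task systems on $n$ points. It uses about $n^2/\varepsilon$ team members and loses a factor $1+\varepsilon$. For mistake bounds, the known reduction uses one member and loses a factor 2 (see [9]). To our knowledge, neither question has been answered, even for two labels.

In this paper, we answer both. Our main result is that a learner with expected mistake bound $r$ can be simulated by a finite team *with the same bound*, and that the size of the team depends only on $r$. The simulation treats the learner as a black box. It extends to every finite matrix of nonnegative rational losses.

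Our method comes from inductive inference. Ambainis [1] proved that the success probabilities at which Popperian finite (PFIN) learning changes its power form a well-ordered set. He used this to simulate a probabilistic machine by a team: the probabilities are rounded into that set, infinitely many cases are covered by finitely many extremal tuples, and transfinite induction finishes the argument. A PFIN machine outputs a single program, and the result of [1] says nothing about online prediction. However, we show that the same recurrence governs both models, and we carry the method over.

In particular, the optimal mistake bounds are exactly the numbers $1/p-1$ with $p$ in the PFIN hierarchy. For two labels, they are *fusible numbers*, a set introduced by Erickson in connection with a puzzle about burning fuses [7, 12]. We prove that the two-label bounds still have order type $\epsilon_0$, but we do not determine whether every fusible number occurs. We have not seen either connection noted before.

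We also study the size of the team. If a class can be learned with 4 expected mistakes, then 12 random bits suffice for 4.001 expected mistakes. For some classes, the bound 4 itself requires more than $1.5\cdot 10^9$ random bits in the worst case. For the bound $n$, the team size eventually exceeds every function that Peano arithmetic (PA) proves to be total and computable.

Finally, PA cannot prove our main result for finite classes. Earlier independence results in learning theory use uncountable domains [2] or classes that encode a formal system [4]. Our statement concerns only finite tables, and its unprovability is derived from a theorem of Erickson, Nivasch and Xu [7].

## 2 Technical preliminaries

### 2.1 Notations

We write $a_+=\max(a,0)$. Tuples of equal length are compared coordinatewise. All trees are finite and rooted, and a node counts as lying below itself. $F_{\epsilon_0}$ is the function at level $\epsilon_0$ of the fast-growing hierarchy, as defined in [7].

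### 2.2 Online learning

Let $X$ be a set of instances and $Y$ a finite or countable set of labels. A *class* is a nonempty set $H$ of functions from $X$ to $Y$. A *sample* is a finite sequence $\sigma=((x_1,y_1),\dots,(x_n,y_n))$. It is *realizable* if some $h\in H$ agrees with it. The set of all such $h$ is then its *version space*. For $V\subseteq H$, let $V_{x\to y}=\{h\in V: h(x)=y\}$.

A *learner* $L$ maps a sample and an instance to a probability distribution on $Y$. If $p_j$ is its output on the first $j-1$ examples of $\sigma$ and the instance $x_j$, then
$$\mathrm{loss}(L,\sigma)=\sum_{j=1}^n (1-p_j(y_j)).$$
Any algorithm with private randomness defines a learner, through the distributions of its predictions. The loss is its expected number of mistakes on the fixed input $\sigma$.

We say that $L$ *learns $H$ with bound $r$* if $\mathrm{loss}(L,\sigma)\le r$ for all realizable $\sigma$. The *optimal bound* $M(H)$ is the infimum of these $r$ over all learners.

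### 2.3 Randomized and team learning

A *team of size $N$* is a list of $N$ deterministic learners. Its loss is the average number of mistakes of its members. An algorithm that never tosses more than $m$ fair coins is a team of size $2^m$.

Teams of size $N$ are equivalent to learners whose probabilities are all multiples of $1/N$. Indeed, every member sees the whole input and can compute the distribution $p$. We can therefore let exactly $Np(y)$ members predict $y$.

### 2.4 Well-orderings

A set $W\subseteq\mathbb R$ is *well-ordered* if it contains no infinite strictly decreasing sequence. We use transfinite induction and three standard properties of such sets.

1. For every real $a$ there is a $\delta>0$ with $W\cap(a,a+\delta)=\emptyset$.
2. The closure of $W$ is well-ordered.
3. (Dickson's lemma.) Every infinite sequence $v^1,v^2,\dots$ in $W^s$ has $v^i\le v^j$ for some $i<j$.

### 2.5 Two known sets

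Let $\mathcal A$ be the smallest set that contains 1 and obeys the following rule. If $p\in[0,1]$, $p_1,\dots,p_s\in\mathcal A$, and there are $q_1,\dots,q_s\in[0,1]$ with
$$\sum_i q_i=p,\qquad \frac{p}{q_i+1-p}=p_i\quad(1\le i\le s),$$
then $p\in\mathcal A$. This is the PFIN hierarchy.

**Theorem 1** [1]. *In decreasing order, $\mathcal A$ is well-ordered with type $\epsilon_0$. Given rationals $0<a<b\le1$, one can decide whether $\mathcal A\cap[a,b)$ is empty.*

The set $\mathcal F$ of *fusible numbers* is the smallest set that contains 0 and contains $(a+b+1)/2$ whenever $a,b\in\mathcal F$ and $|a-b|<1$. A derivation of a fusible number is a binary tree, called a *representation* of it.

**Theorem 2** [7, Theorems 1.1 and 1.3, Corollary 2.7, Lemma 2.12].

1. *$\mathcal F$ has order type $\epsilon_0$.*
2. *Every $z\in\mathcal F$ has a representation of maximum height. If this height is $h$, then $z$ is a multiple of $2^{-h}$ and the next fusible number is $z+2^{-h-1}$.*
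3. *PA does not prove that every fusible number has a representation of maximum height.*

Part 2 first appeared in [12]. We also need Erickson's recursion
$$\mu(x)=\begin{cases}-x,&x<0,\\ \mu(x-\mu(x-1))/2,&x\ge0,\end{cases}\qquad t(x)=x+\mu(x).$$
The number $t(x)$ is the smallest "tame" fusible number above $x$.

**Theorem 3** [7, Section 4; see also 3, Section 6]. *The recursion terminates for every real $x$. The function $t$ is nondecreasing, and its range has order type $\epsilon_0$. For integers $n\ge8$, we have $1/\mu(n)\ge F_{\epsilon_0}(n-7)$.*

The last inequality is the estimate on tame gaps from which Theorem 1.2 of [7] is obtained. The values of $\mu$ at $0,1,2,3$ are $2^{-1}$, $2^{-3}$, $2^{-10}$ and $2^{-1541023937}$ [7, 12]. Induction along the recursion gives $0<\mu(x)\le1$ for $x\ge-1$. Hence $\mu(x)\le1/2$ for $x\ge0$.

### 2.6 Three examples

- A class of $s$ constant functions has optimal bound $1-1/s$. The size of an optimal team must be divisible by $s$.
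- The zero function together with the indicators of $m$ points has optimal bound $1-2^{-m}$.
- With infinitely many points, the bound is 1, although every finite subclass has a smaller bound.

These values contain infinite increasing sequences. We will see that decreasing ones never occur, and that this is why finite teams suffice.

## 3 Simulation result

We describe the candidate set of optimal bounds in subsection 3.1. After two lemmas on learners in subsection 3.2, we realize every candidate by a class in subsection 3.3. Subsection 3.4 extracts a finite structure from the well-ordering. Subsection 3.5 uses it to simulate an arbitrary learner, and subsection 3.6 treats other losses.

### 3.1 Description of the hierarchy

For a nonempty tuple $v=(v_1,\dots,v_s)$, define
$$f(v)=\max_{\emptyset\ne I\subseteq\{1,\dots,s\}}\frac{|I|-1+\sum_{i\in I}v_i}{|I|}.$$
This function is continuous and monotone, and $f(v)\ge\max_i v_i$. Rearranging the inequality for each $I$ gives
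$$f(v)\le b\iff\sum_{i=1}^s(1-b+v_i)_+\le1. \tag{1}$$
When $b=f(v)$, the sum equals 1.

**Definition 1.** For $2\le k\le\infty$, let $B_k$ be the smallest set that contains 0 and is closed under applying $f$ to tuples of length at most $k$.

All elements of $B_k$ are rational, and those of $B_2$ are dyadic.

There is a second description in terms of trees. Give each leaf the value 0. If $u$ has children $c_1,\dots,c_s$, put
$$\mathrm{val}(u)=\frac{s-1+\sum_i\mathrm{val}(c_i)}{s}.$$
The *weight* of the edge from $u$ to $c_i$ is $1-\mathrm{val}(u)+\mathrm{val}(c_i)$. The weights leaving an internal node sum to 1. A tree is *tight* if all its weights lie strictly between 0 and 1. In a tight tree, internal nodes have at least two children, and values strictly decrease along every edge.

**Lemma 1.** *$B_k$ is the set of root values of tight trees with at most $k$ children per node. Moreover, $B_2=\mathcal F$ and $B_\infty=\{1/p-1:p\in\mathcal A\}$.*

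**Proof.** In a tight tree, $\mathrm{val}(u)$ equals $f$ of the children's values. One inequality follows from (1), and the other from taking $I=\{1,\dots,s\}$. So the root value is in $B_k$.

Conversely, let $b=f(v)$, where each $v_i$ is the value of a tight tree. Delete the entries $v_i\le b-1$. The remaining numbers $1-b+v_i$ are positive and sum to 1. If one entry remains, it equals $b$. Otherwise, joining the remaining trees under a new root gives a tight tree of value $b$.

For two children, the weights are $(1\pm(v_1-v_2))/2$. So the tight binary trees are exactly the representations of fusible numbers.

Finally, substitute $p=1/(1+b)$ and $p_i=1/(1+v_i)$ in the rule for $\mathcal A$. We obtain $q_i=p(1-b+v_i)$. The rule therefore says that the numbers $1-b+v_i$ are nonnegative and sum to 1. This condition implies $b=f(v)$, and it holds at every internal node of a tight tree. Both inclusions follow. $\Box$

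### 3.2 Technical lemmas: learners

The next two lemmas are multiclass forms of the arguments behind the optimal learner of [8].

**Lemma 2.** *Let $L$ learn $H$ with bound $r$, and let $p$ be its prediction when the first instance is $x$. If $H_{x\to y}\neq\emptyset$, then*
$$p(y)\ge 1-r+M(H_{x\to y}). \tag{2}$$
*Consequently, $M(H)\ge f(M(H_{x\to y_1}),\dots,M(H_{x\to y_s}))$ for any distinct such labels $y_1,\dots,y_s$.*

**Proof.** After the example $(x,y)$, the learner must learn $H_{x\to y}$ with bound $r-(1-p(y))$. This is (2). The second claim follows from (1), since the probabilities sum to at most 1. $\Box$

**Lemma 3.** *Let $\Phi$ be a nonnegative function on the version spaces of $H$. Assume that for all $V$ and $x$,*
$$\sum_{y:\,V_{x\to y}\ne\emptyset}\bigl(1-\Phi(V)+\Phi(V_{x\to y})\bigr)_+\le1.$$
*Then some learner learns $H$ with bound $\Phi(H)$.*

**Proof.** Give each label the probability shown in the sum, and add the remaining probability to a fixed label. The loss in a round is at most $\Phi(V)-\Phi(V_{x\to y})$. These bounds telescope. $\Box$

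### 3.3 Classes with a prescribed bound

Let $T$ be a tight tree of height $d$. The class $H_T$ has instances $0,\dots,d$, and its labels are the nodes of $T$. It contains one function $h_l$ for each leaf $l$. The label $h_l(i)$ is the node at depth $i$ on the path to $l$, or $l$ itself if that path is shorter.

For a node $u$ reached from the root through $u_1,\dots,u_j=u$, let $\sigma_u=((1,u_1),\dots,(j,u_j))$. This sample is realizable.

**Theorem 4.** *Let $T$ be a tight tree with root value $z$. Then $M(H_T)=z$, and a learner with rational probabilities attains this bound. Every learner $L$ with bound $z$ satisfies $\mathrm{loss}(L,\sigma_u)=z-\mathrm{val}(u)$ for all $u$.*

**Proof.** The version spaces are the sets $V_u=\{h_l: l\text{ lies below }u\}$. Put $\Phi(V_u)=\mathrm{val}(u)$. An instance either leaves $V_u$ unchanged or partitions it into sets $V_c$, where the nodes $c$ are pairwise incomparable and lie below $u$.

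If $w_1,\dots,w_j$ are the weights on the path from $u$ to $c$, then
$$1-\mathrm{val}(u)+\mathrm{val}(c)=1-\sum_i(1-w_i)\le\prod_i w_i.$$
The product is the probability that a walk from $u$, choosing edges by their weights, visits $c$. These probabilities sum to at most 1 over incomparable nodes. Lemma 3 now gives a learner with bound $z$, and its probabilities are rational.

Next, let $L$ have bound $r$, and put $e(u)=\mathrm{loss}(L,\sigma_u)+\mathrm{val}(u)$. At the leaves, $e\le r$. The loss of any prediction, averaged over $s$ distinct labels, is at least $1-1/s$. So $e(u)$ is at most the average of $e$ over the children of $u$. Induction from the leaves gives $e\le r$ everywhere. At the root $e=z$, so $z\le r$.

If $r=z$, then $e(u)=z$ forces $e(c)=z$ for every child $c$ of $u$. Hence $e=z$ everywhere. $\Box$

### 3.4 Well-ordering and maximal tuples

The well-ordering of $B_k$ follows from Theorem 1, but we also need $B_k$ to be closed. We prove both directly, extending the arguments given for $\mathcal F$ in [7, 12] to tuples of unbounded length.

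**Lemma 4.** *$B_k$ is well-ordered and closed in $\mathbb R$.*

**Proof.** For each positive $b\in B_k$, fix a tight tree of value $b$ as in Lemma 1. Let $v(b)$ be the tuple of values of the root's children. Its entries exceed $b-1$, and $f(v(b))=b$.

*Well-ordering.* Suppose that $B_k$ contains strictly decreasing infinite sequences, and let $\lambda$ be the infimum of their limits. Then $B_k\cap[0,\lambda]$ is well-ordered, and some sequence $b_1>b_2>\cdots$ in $B_k$ converges to $\lambda$. No strictly decreasing sequence converges to $\lambda-1$. So there is a $\delta>0$ with $B_k\cap(\lambda-1,\lambda-1+\delta)=\emptyset$. We may assume that all $b_j<\lambda+\delta/2$.

Every entry of $v(b_j)$ is at least $\lambda-1+\delta$, so its weight exceeds $\delta/2$. There are thus fewer than $2/\delta$ entries. As there are at least two, each weight is less than $1-\delta/2$. Each entry is therefore less than $b_j-\delta/2<\lambda$.

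Pass to a subsequence of tuples of equal length. Dickson's lemma gives $i<j$ with $v(b_i)\le v(b_j)$. Then $b_i\le b_j$, a contradiction.

*Closedness.* Suppose that $\lambda$ is the least point of the closure that is not in $B_k$. It is the limit of an increasing sequence of positive $b_j\in B_k$. There are two cases.

1. Infinitely many tuples $v(b_j)$ have an entry at most $\lambda-1$. These entries converge to $\lambda-1$, so $\lambda-1\in B_k$ by minimality. Applying $f(a,a)=a+1/2$ twice gives $\lambda\in B_k$.
2. For large $j$, all entries exceed $\lambda-1$. Then they are at least $\lambda-1+\delta$ for a fixed $\delta>0$, and all weights are at least $\delta$. So the lengths are at most $1/\delta$, and the entries are at most $\lambda-\delta$. A subsequence converges to a tuple $v$, whose entries are in $B_k$ by minimality. By continuity, $\lambda=f(v)\in B_k$.

Both cases contradict the choice of $\lambda$. $\Box$

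Fix $k$. For $\beta\ge0$, let $\langle\beta\rangle$ be the largest element of $B_k$ that is at most $\beta$. It exists by Lemma 4.

**Lemma 5.** *If $s\le k$, $\beta_1,\dots,\beta_s\ge0$ and $f(\beta_1,\dots,\beta_s)\le\beta$, then $f(\langle\beta_1\rangle,\dots,\langle\beta_s\rangle)\le\langle\beta\rangle$.*

**Proof.** The left side belongs to $B_k$, and it is at most $\beta$ by monotonicity. $\Box$

**Definition 2.** Let $b\in B_k$. A tuple $(c_1,\dots,c_s)$ with $0\le s\le k$ is *$b$-allowed* if all $c_i\in B_k\cap(b-1,b]$ and $\sum_i(1-b+c_i)\le1$. Let $P(b)$ be the set of $b$-allowed tuples that are maximal among those of their length.

**Lemma 6.** *$P(b)$ is finite, and every $b$-allowed tuple is less than or equal to a member of $P(b)$.*

**Proof.** Choose $\delta>0$ with $B_k\cap(b-1,b-1+\delta)=\emptyset$. An allowed tuple has length at most $1/\delta$. The allowed tuples of length $s$ form a closed subset of $(B_k\cap[b-1+\delta,b])^s$, which is compact.

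Among the allowed tuples above a given one, some tuple therefore has the largest sum of entries. That tuple is maximal. Maximal tuples of equal length are pairwise incomparable, so there are finitely many by Dickson's lemma. $\Box$

Write $b\to c$ if $c$ is an entry of a tuple in $P(b)$, or if $b\ge1$ and $c=\langle b-1\rangle$. Let $D(b)$ be the set of numbers reachable from $b$ in zero or more steps.

**Lemma 7.** *$D(b)$ is finite for every $b\in B_k$.*

**Proof.** We use transfinite induction on $b$. There are finitely many $c$ with $b\to c$, and all satisfy $c\le b$. So $D(b)$ is the union of $\{b\}$ and finitely many sets $D(c)$ with $c<b$. $\Box$

### 3.5 Universal simulation

**Theorem 5.** *For every $2\le k\le\infty$ and every real $r\ge0$, there is an integer $N$ with the following property. For each learner $L$ with at most $k$ labels, there is a team $L'$ of size $N$ such that, for every sample $\sigma$,*
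$$\mathrm{loss}(L,\sigma)\le r\quad\Longrightarrow\quad\mathrm{loss}(L',\sigma)\le\langle r\rangle.$$
*For $k=2$, $N$ can be taken to be a power of two.*

**Proof.** Let $D=D(\langle r\rangle)$. The team runs $L$ and keeps two numbers. The first is the unused allowance $\beta=r-\mathrm{loss}(L,\sigma)$, where $\sigma$ is the sample read so far. The second is a state $b\in D$, initially $\langle r\rangle$. If $\beta$ becomes negative, there is nothing left to guarantee, and the team predicts a fixed label from then on.

While $\beta\ge0$, a round with instance $x$ is played as follows.

1. Compute $p=L(\sigma,x)$, and put $\beta_y=\beta-1+p(y)$.
2. Call $y$ *heavy* if $\beta_y\ge0$ and $\langle\beta_y\rangle>b-1$. Let $y_1,\dots,y_s$ be the heavy labels.
3. Choose $(c_1,\dots,c_s)\in P(b)$ with $c_i\ge\langle\beta_{y_i}\rangle$ for all $i$.
4. Give $y_i$ probability $1-b+c_i$. Add the remaining probability to a fixed label.
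5. Receive the label $y$ and replace $\beta$ by $\beta_y$. If $y=y_i$, replace $b$ by $c_i$. If $y$ is not heavy and $\beta_y\ge0$, replace $b$ by $\langle b-1\rangle$.

*Proof of correctness.* We show that these steps are well defined and that, while $\beta\ge0$,
$$\langle\beta\rangle\le b,\qquad \mathrm{loss}(L',\sigma)+b\le\langle r\rangle. \tag{3}$$
Both inequalities hold at the start. Assume that they hold before a round.

Take any finite nonempty set of heavy labels. Since $1-\beta+\beta_y=p(y)$, (1) shows that $f$ of their numbers $\beta_y$ is at most $\beta$. By Lemma 5, $f$ of their numbers $\langle\beta_y\rangle$ is at most $\langle\beta\rangle\le b$. So these rounded numbers form a $b$-allowed tuple.

Allowed tuples have bounded length, so there are finitely many heavy labels. Lemma 6 gives the tuple in step 3, which is empty if no label is heavy. Step 4 defines a distribution because this tuple is allowed.

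If $y=y_i$, the loss in the round is at most $b-c_i$, and $\langle\beta_y\rangle\le c_i$. So (3) is preserved.

If $y$ is not heavy and $\beta_y\ge0$, then $0\le\langle\beta_y\rangle\le b-1$. Hence $b\ge1$ and $\langle\beta_y\rangle\le\langle b-1\rangle$. The loss is at most $1\le b-\langle b-1\rangle$, and (3) is again preserved.

If $\mathrm{loss}(L,\sigma)\le r$, then $\beta\ge0$ throughout $\sigma$. Since $b\ge0$, (3) gives the conclusion.

*The size of the team.* The state never leaves $D$, which is a finite set of rationals by Lemma 7. Let $N$ be their least common denominator. All probabilities in step 4 are multiples of $1/N$. For $k=2$, the elements of $D$ are dyadic. $\Box$

Taking $k=\infty$ makes $N$ independent of the number of labels. The theorem does not mention a class, so it also applies to partial functions, to expert advice and to samples with a bounded number of wrong labels.

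The simulation calls $L$ once per round and compares each $\beta_y$ with finitely many fixed rationals. Thus, if $L$ computes its predictions as finite lists of rationals, the team is computable too.

**Theorem 6.** *If $H$ has at most $k$ labels and $M(H)<\infty$, then $M(H)\in B_k$. The bound $M(H)$ is attained by a team whose size depends only on $M(H)$. The set of all finite optimal bounds is*
$$B_\infty=\{1/p-1:p\in\mathcal A\},$$
*a closed, well-ordered set of rationals of order type $\epsilon_0$.*

**Proof.** Choose $r>M(H)$ so that $B_k$ has no point in $(M(H),r]$. Some learner has bound $r$. Theorem 5 gives a team with bound $\langle r\rangle\le M(H)$. Since $M(H)$ is optimal, $M(H)=\langle r\rangle\in B_k$, and this bound is attained. Applying Theorem 5 again, with $k=\infty$ and $r=M(H)$, gives the claim on the size.

Every element of $B_\infty$ occurs, by Lemma 1 and Theorem 4. The remaining claims follow from Lemmas 1 and 4 and Theorem 1. $\Box$

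**Corollary 1.** *Given rationals $0\le r_1<r_2$, one can decide whether every class learnable with bound $r_2$ is learnable with bound $r_1$.*

**Proof.** This holds exactly when $B_\infty\cap(r_1,r_2]$ is empty. Equivalently, $\mathcal A\cap[\frac1{1+r_2},\frac1{1+r_1})$ is empty, and Theorem 1 applies. $\Box$

An adaptive adversary chooses each example after seeing the earlier predictions, so it might discover which member was picked. Bounded randomness still suffices.

**Corollary 2.** *Let $M(H)\le r$, and let $N$ be as in Theorem 5. Against any adaptive adversary that keeps the sample realizable, at most $Nr$ uniform draws from $\{1,\dots,N\}$ suffice for at most $r$ expected mistakes.*

**Proof.** Draw a new member whenever the members disagree, and follow it for that round. The expected number of mistakes equals the expected loss of the team on the resulting sample, which is at most $r$. A round with disagreement adds at least $1/N$ to that loss, whatever the label is. So there are at most $Nr$ such rounds. $\Box$

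### 3.6 Other loss functions

Let $Y$ be finite, let $Z$ be a finite set of predictions, and let $\ell:Z\times Y\to\mathbb Q_{\ge0}$. A learner now outputs a distribution $p$ on $Z$ and pays $\ell(p,y)=\sum_z p(z)\ell(z,y)$. This covers cost-sensitive prediction, prediction with lists, and abstention at a fixed cost.

**Theorem 7.** *For each such $\ell$, there is a closed, well-ordered set $W\subseteq\mathbb Q$ such that the simulation of Theorem 5 exists with $W$ in place of $B_k$. The team size depends only on $\ell$ and $r$. Every finite optimal bound belongs to $W$ and is attained by a team.*

**Proof.** For nonempty $J\subseteq Y$ and $v\in\mathbb R^J$, put
$$g_J(v)=\min_p\max_{y\in J}\,(\ell(p,y)+v_y).$$
These functions are continuous and monotone, and $g_J(v)\ge\max_y v_y$. Let $W_0$ be the set they generate from 0. Only applications whose value exceeds all arguments produce new elements. A set generated in that way by finitely many monotone functions is well-ordered, as Friedman observed [3, Proposition 2.1]. Its closure $W$ is therefore well-ordered, and it is closed under each $g_J$ by continuity.

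*Rationality.* By the minimax theorem,
$$g_J(v)=\max_q\,(\varphi(q)+q\cdot v),\qquad \varphi(q)=\min_{z\in Z}\sum_{y\in J}q_y\ell(z,y),$$
where $q$ ranges over distributions on $J$. The function $\varphi$ is linear on each of finitely many rational polytopes covering the simplex. So $q$ can be restricted to a fixed finite set of rational points. In particular, $W_0\subseteq\mathbb Q$.

Suppose that $\lambda$ is the least irrational element of $W$. It is the limit of an increasing sequence of positive $b_j\in W_0$. Write $b_j=\varphi(q)+q\cdot v^j$, where the entries of $v^j$ are in $W_0$ and less than $b_j$. This forces $\varphi(q)>0$. Passing to a subsequence, we may assume that $J$ and $q$ are fixed and that $v^j$ converges to some $v$.

Then $\lambda=\varphi(q)+q\cdot v$. Each $v_y$ either equals $\lambda$ or is smaller, and the smaller entries are rational. Since $\varphi(q)>0$, the smaller entries have positive total $q$-weight. Solving the equation for $\lambda$ shows that it is rational, a contradiction.

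*Simulation.* Call $v\in W^J$ $b$-allowed if $g_J(v)\le b$. For each $J$, these vectors form a compact set. As in Lemma 6, each lies below one of finitely many maximal vectors. As in Lemma 7, only finitely many states are reachable from $\langle r\rangle$ by passing to entries of maximal vectors. For each maximal vector $v$ of a reachable state, fix a rational distribution $p_v$ attaining $g_J(v)$. Let $N$ be a common denominator of these distributions.

When $L$ predicts $p$, put $\beta_y=\beta-\ell(p,y)$ and $J=\{y:\beta_y\ge0\}$. If $J$ is empty, there is nothing left to guarantee. Otherwise $g_J((\beta_y)_{y\in J})\le\beta$. The proof of Lemma 5 shows that $(\langle\beta_y\rangle)_{y\in J}$ is $b$-allowed. Choose a maximal $v$ above it, predict $p_v$, and move to the state $v_y$ on receiving $y\in J$.

Since $\ell(p_v,y)+v_y\le b$, this preserves (3). The last claim follows as in Theorem 6. $\Box$

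## 4 Complexity of the hierarchy for two labels

By Theorem 6, every finite randomized Littlestone dimension is a fusible number. However, the classes $H_T$ use many labels. With two labels, the adversary may gain by presenting the instances of a tree in a different order. We now construct classes for which no order gains anything.

For a tree $S$, the class $G_S$ has the nodes of $S$ as its instances. It contains one function $g_w$ for each node $w$, with $g_w(u)=1$ if $w$ lies below $u$ and $g_w(u)=0$ otherwise. Two incomparable instances cannot both have label 1. If one instance lies below another, label 1 on the lower forces label 1 on the upper. So $G_S$ has VC dimension at most 1.

For a multiset of nonnegative numbers $a_1\ge\dots\ge a_m$, define
$$\psi(\emptyset)=0,\qquad \psi(a_1,\dots,a_m)=\frac{1+a_1+\max(a_1,\psi(a_2,\dots,a_m))}{2}.$$
The *limbs* of $S$ are the subtrees rooted at the children of its root. Define $\Psi(S)$ recursively as $\psi$ of the multiset of $\Psi$-values of its limbs.

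**Lemma 8.** *Let $a=(a_1\ge\dots\ge a_m)$ with $m\geq1$, and let $a^{-j}$ be $a$ with $a_j$ deleted.*

1. *$\psi(a)\ge a_1+1/2$.*
2. *Decreasing or deleting an entry does not increase $\psi$.*
3. *$1+a_j+\psi(a^{-j})\le2\psi(a)$ for every $j$.*

**Proof.** Part 1 is immediate.

For part 2, the recursion is monotone on sorted lists of equal length, and decreasing an entry does not increase any coordinate of the sorted list. Deleting $a_m$ replaces $\psi(a_m)$ by 0 in the recursion. Deleting $a_j$ gives a list that is coordinatewise at most $(a_1,\dots,a_{m-1})$.

We prove part 3 by induction on $m$. For $j=1$, it follows from the definition. Let $j>1$ and $R=\psi(a_2,\dots,a_m)$, and let $R'$ be the same value with $a_j$ deleted. It suffices to show that
$$a_j+\frac{1+a_1+\max(a_1,R')}{2}\le a_1+R.$$
If $R'\le a_1$, the left side is $a_1+a_j+1/2$, and $R\ge a_j+1/2$ by part 1. Otherwise, the left side is
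$$\frac{a_1+a_j}{2}+\frac{1+a_j+R'}{2}.$$
The first term is at most $a_1$. The second is at most $R$ by the inductive assumption. $\Box$

**Lemma 9.** *$M(G_S)\le\Psi(S)$.*

**Proof.** Identify $g_w$ with $w$. Let $V$ be a connected set of nodes, rooted at its highest node. An instance $u$ is constant on $V$ unless it is a non-root node of $V$. In that case, it splits $V$ into the part $U$ below $u$ and the rest $V\setminus U$, both connected. So every version space is connected, and $\Psi$ is defined on it.

By (1) and Lemma 3, it suffices to check that
$$\Psi(U)\le\Psi(V),\qquad\Psi(V\setminus U)\le\Psi(V),\qquad 1+\Psi(U)+\Psi(V\setminus U)\le2\Psi(V).$$
The first two follow from parts 1 and 2 of Lemma 8, applied along the path from $u$ to the root. If $u$ is a child of the root, the third is part 3. If $u$ is deeper, two applications of part 1 give $\Psi(U)\le\Psi(V)-1$, and the third follows from the second. $\Box$

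Call $S$ *exact* if $M(G_S)=\Psi(S)$. A single node is exact. Let $S_1\triangleright S_0$ be the tree obtained by attaching $S_1$ to the root of $S_0$ as a new limb.

**Lemma 10.** *Let $S_0$ and $S_1$ be exact, with $\Psi(S_1)\le\Psi(S_0)$. Assume that every limb of $S_0$ has $\Psi$-value at most $\Psi(S_1)$. Then $S=S_1\triangleright S_0$ is exact, and*
$$\Psi(S)=\frac{1+\Psi(S_1)+\Psi(S_0)}2.$$

**Proof.** The formula follows from the definition of $\psi$. The root of $S_1$ splits $G_S$ into two version spaces. Their restrictions to the nodes of $S_1$ and $S_0$ are $G_{S_1}$ and $G_{S_0}$, respectively. So Lemma 2 gives $M(G_S)\ge\Psi(S)$, and Lemma 9 gives equality. $\Box$

**Lemma 11.** *For every real $x$, there is an exact tree $S(x)$ with $\Psi(S(x))=t(x)$, all of whose limbs have $\Psi$-value at most $t(x-1)$.*

**Proof.** We use induction along the recursion for $\mu$.

*Base case.* If $x<0$, then $t(x)=0$, and we take a single node.

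*Inductive case.* Put $x'=x-\mu(x-1)$ and $S(x)=S(x-1)\triangleright S(x')$. We have $x-1\le x'\le x$. Hence $t(x-1)\le t(x')$, and the limbs of $S(x')$ have values at most $t(x'-1)\le t(x-1)$. By Lemma 10, $S(x)$ is exact and
$$\Psi(S(x))=\frac{1+t(x-1)+t(x')}{2}=x+\frac{\mu(x')}{2}=t(x).$$
Its limbs are $S(x-1)$ and the limbs of $S(x')$, so they satisfy the required bound. $\Box$

**Theorem 8.** *The finite optimal bounds of two-label classes form a set of order type $\epsilon_0$. The same holds for finite two-label classes of VC dimension at most 1.*

**Proof.** Both sets contain the range of $t$, by Lemma 11. Both are contained in $\mathcal F$, by Theorem 6. The range of $t$ and $\mathcal F$ each have type $\epsilon_0$. $\Box$

## 5 Randomized versus team learning

We now ask how large the team must be. If a small increase in the bound is acceptable, elementary rounding is enough. The case $N=1$ of the next theorem is the known factor 2.

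**Theorem 9.** *For every learner $L$ and every $N$, some team $L'$ of size $N$ satisfies $\mathrm{loss}(L',\sigma)\le(1+1/N)\,\mathrm{loss}(L,\sigma)$ for all $\sigma$. Over arbitrary label sets, this factor is optimal for every $N$.*

**Proof.** Suppose that $L$ predicts $p$. Assign $\lceil(N+1)p(y)\rceil-1$ members to each label with $p(y)>0$. Each of these integers is less than $(N+1)p(y)$, so their sum is at most $N$. Assign the other members to a fixed label. On any label $y$, at most $(N+1)(1-p(y))$ members are wrong.

For optimality, take $N+1$ constant functions. The optimal bound is $N/(N+1)$. In the first round, one of the labels is predicted by no member, so the team can be made to lose 1. $\Box$

For two labels, this yields an explicit size for the exact simulation. Let $\gamma(r)$ be the distance from $r$ to the smallest fusible number greater than $r$.

**Theorem 10.** *For $k=2$, Theorem 5 holds with any power of two $N>r/\gamma(r)$.*

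**Proof.** First we show that if $\beta\ge0$ is a multiple of $1/N$, then so is $z=\langle\beta\rangle$. Suppose that $z\ne\beta$, and let $h$ be as in Theorem 2. Then $z<\beta<z+2^{-h-1}$, and $z$ is a multiple of $2^{-h}$. So $\beta$ is not a multiple of $2^{-h}$. Hence $N>2^h$, and the claim follows.

Let $L_1$ be the team of Theorem 9, and put $r_1=\lfloor(N+1)r\rfloor/N$. Whenever $L$ has loss at most $r$, $L_1$ has loss at most $r_1$. Since $r_1<r+\gamma(r)$, we have $\langle r_1\rangle\le\langle r\rangle$.

Define $\beta$ and $\beta_y$ from $L_1$ and $r_1$, as in Theorem 5. They are multiples of $1/N$. Give each label with $\beta_y\ge0$ the probability $(1-\langle\beta\rangle+\langle\beta_y\rangle)_+$, and add the remainder to a fixed label. This is possible by Lemma 5 and (1), and all probabilities are multiples of $1/N$. The loss in a round is at most $\langle\beta\rangle-\langle\beta_y\rangle$, so the total is at most $\langle r_1\rangle$. $\Box$

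Small gaps between optimal bounds also force large teams.

**Theorem 11.** *Let $n\ge1$ be an integer and $m=\lfloor\log_2(1/\mu(n-1))\rfloor$. There is a finite two-label class $H$ of VC dimension 1, with $M(H)\le n$, such that every team learning $H$ with bound $n$ has at least $2^m$ members. For $n\ge9$, this exceeds $F_{\epsilon_0}(n-8)/2$.*

**Proof.** Put $\delta=\mu(n-1)$, so that $0<\delta\le2^{-m}\le1/2$. We build the class in three steps, using Lemma 10 for each join.

1. Let $C_0$ be a single node and $C_{j+1}=C_j\triangleright C_j$. Then $C_j$ is exact, $\Psi(C_j)=j/2$, and its limbs have smaller values. Put $C=C_{2n-2}$.
2. Let $E_0=C$ and $E_{j+1}=C\triangleright E_j$. Then $E_j$ is exact, $\Psi(E_j)=n-2^{-j}$, and its limbs have values at most $n-1$.
3. Let $S=S(n-1)\triangleright E_m$. The lemma applies because $n-1\le n-1+\delta\le n-2^{-m}$.

For $H=G_S$, we obtain
$$M(H)=\frac{1+(n-1+\delta)+(n-2^{-m})}{2}\le n.$$

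Let a team learn $H$ with bound $n$, and let the first instance be the root of $S(n-1)$. By (2), its prediction satisfies $p(1)\ge\delta$ and $p(0)\ge1-2^{-m}$. So the fraction of members predicting 1 is positive and at most $2^{-m}$. The last claim follows from Theorem 3. $\Box$

The table compares the worst-case numbers of random bits for two labels, as given by Theorems 9 and 11.

| $n$ | Sufficient for bound $n+0.001$ | Necessary for bound $n$, for some class |
|---|---|---|
| 1 | 10 | 1 |
| 2 | 11 | 3 |
| 3 | 12 | 10 |
| 4 | 12 | 1,541,023,937 |

Finally, consider the following statement.

> $(*)$ For every rational $r\ge0$ there is an $N$ such that every class with finite $X$ and $Y$ that has a learner with bound $r$ also has a team of size $N$ with bound $r$.

To express $(*)$ in arithmetic, we consider only rational probabilities and samples without repeated instances. (A learner can answer a repeated instance from memory.) Classes, learners and teams are then finite tables.

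**Theorem 12.** *The statement $(*)$ is true, but it is not provable in PA.*

**Proof.** Truth follows from Theorem 5 with $k=\infty$.

Now work in PA and assume $(*)$. Let $z$ be fusible, and take the number $N$ given for $r=z$. Let $T$ be any representation of $z$. It is a tight binary tree.

The proof of Theorem 4 uses only rational arithmetic and induction over finite trees and samples, and the samples $\sigma_u$ have no repeated instances. So it can be carried out in PA for the finite tables above. It gives a learner for $H_T$ with bound $z$. By $(*)$, some team of size $N$ has the same bound.

By the last part of Theorem 4, the loss of this team on $\sigma_u$ is $z-\mathrm{val}(u)$. Along a path from the root to a leaf, these losses strictly increase from 0 to $z$. They are all multiples of $1/N$, so $T$ has height at most $Nz$.

Thus the heights of the representations of $z$ are bounded, and one of them is the largest. If PA proved $(*)$, it would prove that every fusible number has a representation of maximum height. This contradicts Theorem 2. $\Box$

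## 6 Conclusion

We have shown that the optimal expected mistake bounds form the PFIN hierarchy, after the change of variable $r=1/p-1$. Because this set is closed and well-ordered, the unused allowance of any learner can be tracked with finitely many states. Randomized learners and finite teams therefore have exactly the same power. The team size depends only on the bound, but it grows so fast that its existence is beyond Peano arithmetic.

We leave the following questions open.

1. *A fixed number of labels.* With two labels, the optimal bounds lie between the range of $t$ and $\mathcal F$. Does every fusible number occur? Does every element of $B_k$ occur with $k$ labels?
2. *Bandit feedback.* Our team members all receive the same information. This fails when a learner is told only whether its own prediction was correct [9]. Are the optimal bounds still rational and well-ordered, and do finite teams attain them?
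3. *Particular classes.* The classes of Theorem 11 are built to be hard. How large are the optimal teams for familiar classes, such as thresholds or linear subspaces?
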